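# Representation of causal operators by scalar hysteresis

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 34C55, 47J40, 26B40, 34K05, 93B15.

*Key words and phrases.* Continuous hysteresis operators, time delay, superposition theorem, Osgood condition, Fréchet distance.

**Abstract**

We ask which memory laws have the form $y=W(g(\cdot,z))$, where $g$ is a real function of time and state and $W$ is a rate-independent hysteresis operator with one real input. On trajectories with a fixed time horizon, initial value and speed bound, every continuous causal operator has this form, with one fixed Lipschitz $g$ and a continuous $W$. All Lipschitz causal operators are obtained with concave moduli of continuity $O(\omega)$ for $g$ and $O(\sigma)$ for $W$ if and only if $h\int_h^1 dr/\sigma(r)=O(\omega(h))$. No finite-dimensional system with Lipschitz data and finitely many Lipschitz scalar hysteresis operators realizes a delayed integrator.

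## 1 Introduction

Hysteresis is usually distinguished from other kinds of memory, such as delay or viscous relaxation, by its rate independence. The theory built on this property is presented in the monographs of Brokate and Sprekels [2] and of Visintin [18]. Following Brokate [1], Sprekels and Tiba [17] studied the optimal control of the system

$$z'=f(t,z,y,u),\qquad z(0)=z_0\in\mathbb R^N,\qquad u(t)\in U, \tag{1.1}$$

$$y=W(S[z]),\qquad S[z](t)=g(z(t)), \tag{1.2}$$

where $g$ is real-valued and $W$ is a causal, rate-independent operator on $C[0,T]$. Unlike [1], they admit nonlinear $g$, and their existence theory asks of $g$ and $W$ only continuity and linear growth. Since time can be adjoined to the state, this includes inputs of the form

$$S[z](t)=g(t,z(t)). \tag{1.3}$$

In this paper, we ask how much of a restriction the form $y=W(S[z])$ is. It looks severe, since $W$ receives a single real signal and cannot tell how fast it is traversed. Can such a law produce, for instance, the delay

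$$F_\tau(z)(t)=z_1\big((t-\tau)_+\big)\ ? \tag{1.4}$$

Under the growth conditions of [17], all trajectories obey a common speed bound. After affine changes of variables, we may therefore work on the compact set

$$K=\{z:[0,1]\to\mathbb R^N;\ z(0)=0,\ |z(t)-z(s)|\le|t-s|\}.$$

We show that on $K$ there is no restriction at all. With one fixed Lipschitz $g$ in (1.3), every continuous causal operator equals $W\circ S$ for a continuous hysteresis operator $W$.

Rate independence does restrict the regularity, and we determine by how much. Moduli of continuity $O(\omega)$ for $g$ and $O(\sigma)$ for $W$ suffice for all Lipschitz causal operators if and only if

$$\sup_{0<h\le1}\ \frac{h}{\omega(h)}\int_h^1\frac{dr}{\sigma(r)}<\infty, \tag{1.5}$$

and this condition is already necessary for the delay. For Lipschitz $W$, the best modulus of $g$ is thus $h\log(1/h)$ near zero. For Lipschitz $g$, (1.5) says that $\int_0^1dr/\sigma(r)<\infty$, which is exactly the failure of Osgood's uniqueness condition. The operators $W$ that we construct belong to the abstract class used in [17] and are not claimed to be of Preisach type.

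The closest result on hysteresis that we know is the description of scalar hysteresis operators by functionals on strings of extrema, Brokate and Sprekels [2]. It concerns $W$ alone and does not say which compositions $W\circ S$ occur. Rachinskii [16] and Kuehn and Münch [11] go in the opposite direction and obtain hysteresis from differential equations. Frydrych [7] uses Preisach operators as a memory for discrete sequences. We know of no earlier representation of general causal operators by scalar hysteresis.

Our results are modelled on Kolmogorov's superposition theorem [9], in which the inner functions can be Lipschitz, Fridman [6], but not $C^1$, Vitushkin and Henkin [19]. Here one inner function has to encode a whole trajectory, up to an unknown change of time. The relevant metric is the Fréchet distance. Its dimension reduction theorems, Psarros and Rohde [15] and Ebbens, Lu and Munteanu [4], treat finitely many polygons and a target dimension that grows with their number and size. We need a lower estimate on an infinite-dimensional family, in target dimension one.

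Section 2 reduces the question to such an estimate and shows that, on $K$, a generic continuous $g(z)$ turns every continuous vector hysteresis operator into a scalar one. Section 3 contains the main construction, and Section 4 proves the criterion (1.5). In Section 5 we return to control systems. There we also show that, for Lipschitz data, neither additional states nor additional scalar hysteresis operators make a delay possible.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum norm, and $v^t(r)=v(\min\{r,t\})$. A *modulus* is a concave increasing bijection $\mu$ of $[0,\infty)$. It is subadditive, and $\mu(r)/r$ is nonincreasing. A map is *$\mu$-continuous* if $C\mu$ is a modulus of continuity for it, for some $C$. An operator $F$ is *causal* if $z^t=w^t$ implies $F(z)(t)=F(w)(t)$. We call $F:K\to C[0,1]$ a *Lipschitz causal operator* if

$$|F(z)(t)-F(w)(s)|\le C\big(|t-s|+\|z^t-w^s\|\big).$$

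Delays, causal convolutions with finite measures and maxima over a moving window of the past are examples. The constant $C$ may change from line to line.

## 2 Factorization

A *time transformation* is a continuous nondecreasing map of $[0,1]$ onto itself. A *hysteresis operator with $k$ inputs* is a causal map $W:C([0,1];\mathbb R^k)\to C[0,1]$ such that $W(v\circ\varphi)=W(v)\circ\varphi$ for all time transformations $\varphi$. It is *scalar* if $k=1$.

The Fréchet distance on a compact interval $J$ is the pseudometric

$$d_J(v,w)=\inf_\varphi\ \max_J|v-w\circ\varphi|,$$

where $\varphi$ runs over the increasing homeomorphisms of $J$. We put $d=d_{[0,1]}$. Every time transformation $\varphi$ is a uniform limit of homeomorphisms, so $d(v,v\circ\varphi)=0$. In particular, a continuous monotone function has distance zero from the affine function with the same end values. For adjacent intervals,

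$$d_{J\cup J'}\le\max\{d_J,d_{J'}\}. \tag{2.1}$$

**Lemma 2.1** *Let $\mu$ be a modulus.*

*(a) Every hysteresis operator satisfies $W(v)(t)=W(v^t)(1)$. If it has modulus $\mu$, then*

$$|W(v)(t)-W(\tilde v)(s)|\le\mu\big(d(v^t,\tilde v^s)\big). \tag{2.2}$$

*(b) Suppose that $S:K\to C([0,1];\mathbb R^k)$ and $F:K\to C[0,1]$ satisfy*

$$|F(z)(t)-F(w)(s)|\le\mu\big(d(S[z]^t,S[w]^s)\big) \tag{2.3}$$

*for all $z,w,t,s$. Then $F=W\circ S$ for a hysteresis operator $W$ with $k$ inputs and modulus $\mu$.*

**Proof.** (a) If a time transformation $\varphi$ is the identity on $[0,t]$, then $v^t\circ\varphi=v^t$. Such a $\varphi$ can send any point of $(t,1)$ to any point of $[t,1]$. Hence $W(v^t)$ is constant on $[t,1]$, and by causality this constant is $W(v)(t)$. Since $W(\cdot)(1)$ is invariant under time transformations, (2.2) follows.

(b) We use McShane's extension formula [14]:

$$W(v)(t)=\inf\big\{F(w)(s)+\mu\big(d(v^t,S[w]^s)\big);\ w\in K,\ 0\le s\le1\big\}.$$

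By (2.3) and the subadditivity of $\mu$, the infimum is finite, $W(S[z])=F(z)$, and (2.2) holds. Therefore $W$ is causal, takes values in $C[0,1]$ and has modulus $\mu$. Rate independence follows from (2.2) and the identity $(v\circ\varphi)^t=v^{\varphi(t)}\circ\varphi$. $\square$

Our first application concerns the input (1.2), without time. The use of Baire category follows Kahane's proof [8] of Kolmogorov's theorem. A related fact is that the level sets of a generic continuous function contain no arcs, Levin [12].

**Theorem 2.2** *Let $B=[-1,1]^N$. Every $g$ in a dense $G_\delta$ subset of $C(B)$ has the following property. For each continuous hysteresis operator $V$ with $N$ inputs, there is a uniformly continuous scalar hysteresis operator $W$ such that $V(z)=W(g\circ z)$ for all $z\in K$.*

**Proof.** Let $Q,Q'\subset B$ be disjoint compact boxes with rational vertices, and let $L\ge1$ be an integer. Denote by $E(Q,Q',L)$ the set of those $g$ for which there are $L$-Lipschitz paths $z:[0,1]\to Q$ and $w:[0,1]\to Q'$ with

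$$|z(1)-z(0)|\ge1/L,\qquad g\circ z=g\circ w.$$

This set is closed by the Arzelà–Ascoli theorem. To see that its interior is empty, take a Lipschitz function $g_0$, a number $\eta>0$, and a continuous $\chi:B\to[0,1]$ equal to $1$ on $Q$ and to $0$ on $Q'$. Put

$$g=g_0+\eta\chi b,\qquad b(x)=\sum_{i=1}^N4^{-i}\sin(\lambda_ix_i).$$

If $g\in E(Q,Q',L)$, then $\eta\,b\circ z=g_0\circ w-g_0\circ z$, so that

$$\operatorname{Var}(b\circ z)\le 2L\operatorname{Lip}(g_0)/\eta.$$

On the other hand, some component $z_j$ crosses an interval of length $1/L$. Between consecutive extremal points of $\sin(\lambda_jx_j)$, the sum of the terms of $b$ with $i\ge j$ changes by at least $4^{-j}$. Thus

$$\operatorname{Var}(b\circ z)\ge4^{-j}\Big(\frac{\lambda_j}{\pi L}-2\Big)-L\sum_{i<j}4^{-i}\lambda_i.$$

If $\lambda_1,\dots,\lambda_N$ are chosen successively large enough, the two bounds are incompatible for every $j$. Since $\|g-g_0\|\le\eta$, the set $E(Q,Q',L)$ is nowhere dense.

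Let $g$ lie outside these countably many sets. We claim that Lipschitz paths $z,w$ in $B$ with $z(0)=w(0)$ and $g\circ z=g\circ w$ coincide. Otherwise the pair $(z,w)$ fails to be locally constant at some point where $z\ne w$. On a suitable short interval, the two paths then stay in disjoint rational boxes, and one of them has distinct end values. Rescaling this interval puts $g$ in one of the excluded sets.

Now let $z,w\in K$ and $d(g\circ z,g\circ w)=0$, and take a minimizing sequence of homeomorphisms $\varphi_n$. Let $\alpha_n$ be the inverse of $(\mathrm{id}+\varphi_n)/2$ and let $\beta_n=\varphi_n\circ\alpha_n$. Both are $2$-Lipschitz, because they increase and $\alpha_n+\beta_n=2\,\mathrm{id}$. Along a subsequence they converge to time transformations $\alpha,\beta$ with $g\circ z\circ\alpha=g\circ w\circ\beta$. By the claim, $z\circ\alpha=w\circ\beta$, and so $V(z)(1)=V(w)(1)$.

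Since $K$ is compact, it follows that

$$|V(z)(1)-V(w)(1)|\le\mu\big(d(g\circ z,g\circ w)\big),\qquad z,w\in K,$$

for some modulus $\mu$. We apply this to $z^t,w^s\in K$ and use Lemma 2.1. $\square$

## 3 Encoding

The category argument gives no control of the regularity of $g$ or $W$. We now construct $g$ explicitly. From here on, $S$ is given by (1.3).

**Theorem 3.1** *For every modulus $\sigma$ there are a bounded function $g:[0,1]\times\mathbb R^N\to\mathbb R$ and a constant $C$ such that*

$$|g(X)-g(X')|\le Ch\Big(1+\int_h^1\frac{dr}{\sigma(r)}\Big)\quad\text{if }|X-X'|\le h,\ \ 0<h\le1, \tag{3.1}$$

*and, for all $z,w\in K$ and $t,s\in[0,1]$,*

$$|t-s|+\|z^t-w^s\|\le C\sigma\big(d(S[z]^t,S[w]^s)\big). \tag{3.2}$$

At each scale, the signal $S[z]$ will pause at regular intervals and emit a train of pulses. Counting the pulses recovers the time, and their heights encode the state. For the counting we need the following variant of the signature lemma of Driemel, Krivošija and Sohler [3, Lemma 3.5].

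**Lemma 3.2** *Let $0=t_0<\dots<t_m=1$ and $v,\tilde v\in C[0,1]$. Suppose that on each $[t_{k-1},t_k]$ both functions are monotone in the same direction and change by at least $2\varepsilon$, and that the direction alternates with $k$. If $d(v^t,\tilde v^s)<\varepsilon$, then no interval $[t_{k-1},t_k]$ lies between $s$ and $t$, and*

$$|v(t_k)-\tilde v(t_k)|<\varepsilon\qquad\text{if }0<k<m\text{ and }t_k\le\min\{s,t\}.$$

**Proof.** There are continuous nondecreasing maps $\alpha,\beta$ of $[0,1]$ onto $[0,t]$ and $[0,s]$ with $\|v\circ\alpha-\tilde v\circ\beta\|<\varepsilon$. We claim that

$$\alpha(r)\ge t_k\ \Longrightarrow\ \beta(r)>t_{k-1},\qquad 1\le k\le m. \tag{3.3}$$

Choose $r'<r''\le r$ with $\alpha(r')=t_{k-1}$ and $\alpha(r'')=t_k$. Then $\tilde v(\beta(r''))-\tilde v(\beta(r'))$ is nonzero and has the sign of $v(t_k)-v(t_{k-1})$. For $k=1$ this gives $\beta(r'')>0$. For $k>1$ we have $\beta(r')>t_{k-2}$ by induction. Since $\tilde v$ moves in the opposite direction on $[t_{k-2},t_{k-1}]$, we get $\beta(r'')>t_{k-1}$.

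By symmetry, (3.3) also holds with $\alpha$ and $\beta$ interchanged. Taking $r=1$ gives the first assertion.

For the second, choose $r$ with $\alpha(r)=t_k$. The two versions of (3.3) give $t_{k-1}<\beta(r)<t_{k+1}$. If $t_k$ is a maximum point, then

$$v(t_k)<\tilde v(\beta(r))+\varepsilon\le\tilde v(t_k)+\varepsilon,$$

and the same holds with $v$ and $\tilde v$ interchanged. Minimum points are treated likewise. $\square$

**Proof of Theorem 3.1.** We may assume $\sigma(1)=1$. Put $\rho=\sigma^{-1}$. Then $\rho(h)/h$ is nondecreasing and at most $1$ on $(0,1]$.

*Step 1: the pulse heights.* Fix an integer $p$ so large that $q=2^p$ and $P=2N(p+1)$ satisfy $q-1\ge500P$. Let $H_1,\dots,H_P$ be the functions

$$\tfrac12\big(3+\cos(2^{-k}x_j)\big),\qquad\tfrac12\big(3+\sin(2^{-k}x_j)\big),\qquad1\le j\le N,\quad5\le k\le p+5.$$

They take values in $[1,2]$ and are $\frac1{64}$-Lipschitz. Moreover,

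$$32\le|x-x'|\le64q\ \Longrightarrow\ \max_i|H_i(x)-H_i(x')|\ge\tfrac13. \tag{3.4}$$

Indeed, one of the angles $2^{-k}|x_j-x'_j|$ lies in $[1,2]$. The corresponding chord of the unit circle has length at least $2\sin\frac12>\frac23\sqrt2$.

*Step 2: the grids.* For $n\ge0$ let $h_n=q^{-n}$, and let $\theta_n$ be the largest integer power of $2$ not exceeding $\rho(h_n)/h_n$. Then $\theta_0=1$, and each $\theta_{n-1}/\theta_n$ is an integer. Put

$$\Lambda_n=\theta_0+\dots+\theta_n,\qquad a_n=\frac{\theta_nh_n}{2P},\qquad\ell_n=\frac{a_n}{\Lambda_n}.$$

Divide $[0,1]$ into *$n$-blocks* of length $h_n$, and each block into $2P\Lambda_n/\theta_n$ *$n$-cells* of length $\ell_n$. The last $2P$ cells of a block form its *window*. For $n=0$ the window is $[0,1]$. Let $e_{n,i}$ be the function that is a symmetric tent of height $1$ on the $i$-th pair of cells of each window and vanishes elsewhere.

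For $n\ge1$, define $\pi_n$ on each $n$-block $[b,b+h_n]$ by

$$\pi_n(t)=\min\Big\{b+\frac{\Lambda_n}{\Lambda_{n-1}}(t-b),\ b+h_n\Big\}.$$

This is a time transformation. Since $h_n-2P\ell_n=h_n\Lambda_{n-1}/\Lambda_n$, it is constant on each window, and $|\pi_n(t)-t|\le2P\ell_n$.

Put $\ell_n'=a_n/\Lambda_{n-1}$. The ratios

$$h_n/\ell_n'=2P\Lambda_{n-1}/\theta_n,\qquad\ell_{n-1}/\ell_n'=q\,\theta_{n-1}/\theta_n$$

are integers. Hence $\pi_n$ maps each $n$-cell outside the windows affinely onto an interval of the grid $\ell_n'\mathbb Z$, and this interval lies in a single $(n-1)$-cell.

*Step 3: the function $g$.* Define recursively

$$g_n(t,x)=g_{n-1}(\pi_n(t),x)+a_n\sum_{i=1}^Pe_{n,i}(t)\,H_i(x/h_n), \tag{3.5}$$

the first term being omitted for $n=0$. Two properties follow by induction.

(A) On each $n$-cell, $g_n(\cdot,x)$ is affine. Its slope has absolute value in $[\Lambda_n,2\Lambda_n]$ and a sign independent of $x$.

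(B) Each $g_n(t,\cdot)$ is Lipschitz with constant at most $\Lambda_n/100$.

For (A), the slope in a window is $\pm\Lambda_nH_i(x/h_n)$. Elsewhere it is a slope of $g_{n-1}$ multiplied by $\Lambda_n/\Lambda_{n-1}$. For (B), at most one $e_{n,i}(t)$ is nonzero, so the new term contributes at most $a_n/(64h_n)\le\theta_n/100$.

By (A),

$$\|g_n-g_{n-1}\|\le2\Lambda_{n-1}\cdot2P\ell_n+2a_n\le5Pa_n.$$

Since $a_{n+1}\le a_n/q$, the $g_n$ converge uniformly to a bounded function $g$, and

$$\|g-g_n\|\le\frac{5Pa_n}{q-1}\le\frac{a_n}{100}. \tag{3.6}$$

*Step 4: proof of (3.1).* Let $h_{n+1}<h\le h_n$ and $|X-X'|\le h$. By (A), (B) and (3.6),

$$|g(X)-g(X')|\le3\Lambda_nh+a_n\le(3+q)\Lambda_nh.$$

For $r\ge h_j$ we have $r\ge\rho(h_j)$, and therefore $r/\sigma(r)\ge\rho(h_j)/h_j\ge\theta_j$. Thus, for $j\ge1$,

$$\int_{h_j}^{h_{j-1}}\frac{dr}{\sigma(r)}\ge\theta_j\log q\ge\theta_j.$$

Summation gives $\Lambda_n\le1+\int_h^1dr/\sigma(r)$, and (3.1) follows.

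*Step 5: proof of (3.2).* Put

$$\delta=\max\Big\{|t-s|,\ \max_{r\le\min\{s,t\}}|z(r)-w(r)|\Big\}\le2.$$

The left side of (3.2) is at most $3\delta$. Assume $\delta>0$ and choose $n\ge1$ with $64h_n\le\delta<64qh_n$. It suffices to prove

$$d(S[z]^t,S[w]^s)\ge a_n/50. \tag{3.7}$$

Indeed, $a_n/50\ge\rho(h_n)/(200P)$, so (3.7) yields $h_n\le200P\,\sigma(d(S[z]^t,S[w]^s))$.

Suppose that (3.7) fails. By (3.6), the functions $v(r)=g_n(r,z(r))$ and $\tilde v(r)=g_n(r,w(r))$ satisfy

$$d(v^t,\tilde v^s)<\varepsilon:=a_n/25.$$

By (A) and (B), on every $n$-cell both are strictly monotone in the same direction and change by at least $a_n/2$. So Lemma 3.2 applies to their common turning points $t_k$. These include all cell endpoints in the interior of a window.

If $\delta=|t-s|$, a whole window lies between $s$ and $t$. This contradicts the lemma.

Otherwise, $|z(r)-w(r)|=\delta$ for some $r\le\min\{s,t\}$. Since $z-w$ is $2$-Lipschitz and vanishes at $0$, we have $r\ge h_n$. Let $[b-h_n,b]$ be the last $n$-block contained in $[0,r]$. Then

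$$62h_n\le|z(b)-w(b)|\le64qh_n.$$

Choose an index $i$ given by (3.4) for the points $z(b)/h_n$ and $w(b)/h_n$. Let $r_1$ be the time of the peak of the $i$-th tent in this block. Let $r_2$ be an endpoint of that tent lying in the interior of the window. Since $|r_1-b|\le h_n$,

$$\big|H_i(z(r_1)/h_n)-H_i(w(r_1)/h_n)\big|\ge\tfrac13-\tfrac1{32}.$$

Since $\pi_n(r_1)=\pi_n(r_2)$ and $|r_1-r_2|=\ell_n$, formula (3.5) and (B) give

$$\big|v(r_1)-v(r_2)-a_nH_i(z(r_1)/h_n)\big|\le\frac{\Lambda_n\ell_n}{100}=\frac{a_n}{100}.$$

The same holds for $\tilde v$ and $w$. Therefore

$$|v(r_1)-\tilde v(r_1)|+|v(r_2)-\tilde v(r_2)|\ge\big(\tfrac13-\tfrac1{32}-\tfrac1{50}\big)a_n>2\varepsilon.$$

This again contradicts Lemma 3.2, and (3.7) is proved. $\square$

**Corollary 3.3** *Let $g$ be as in Theorem 3.1. Every continuous causal $F:K\to C[0,1]$ equals $W\circ S$ for a uniformly continuous scalar hysteresis operator $W$. If $F$ is a Lipschitz causal operator, then $W$ can be taken $\sigma$-continuous. If $\int_0^1dr/\sigma(r)<\infty$, then $g$ is Lipschitz.*

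**Proof.** The function $(t,z)\mapsto F(z)(t)$ is uniformly continuous on $[0,1]\times K$, and $F(z)(t)=F(z^t)(t)$. Hence

$$|F(z)(t)-F(w)(s)|\le\kappa\big(|t-s|+\|z^t-w^s\|\big)$$

for a modulus $\kappa$, which is linear in the Lipschitz case. By (3.2), Lemma 2.1(b) applies with $\mu(r)=\kappa(C\sigma(r))$. The last assertion follows from (3.1) and the boundedness of $g$. $\square$

## 4 Sharpness

The regularity obtained above cannot be improved, even for a single delay.

**Theorem 4.1** *Let $\omega,\sigma$ be moduli and let $0<\tau<1$. The following are equivalent.*

*(a) There is an $\omega$-continuous $g:[0,1]\times\mathbb R^N\to\mathbb R$ such that every Lipschitz causal operator on $K$ equals $W\circ S$ for some $\sigma$-continuous scalar hysteresis operator $W$.*

*(b) The delay $F_\tau$ equals $W\circ S$ on $K$ for some $\omega$-continuous $g$ and some $\sigma$-continuous scalar hysteresis operator $W$.*

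*(c) Condition (1.5) holds.*

To prove necessity, we show that the input must change direction often at every scale. An interval *contains an $\varepsilon$-reversal* of $v$ if it contains points $s<t$ and $s'<t'$ with

$$v(t)-v(s)\ge\varepsilon,\qquad v(t')-v(s')\le-\varepsilon.$$

Let $R(v,\varepsilon)$ be the largest number of compact intervals with disjoint interiors that each contain an $\varepsilon$-reversal. This number is finite and, by compactness, upper semicontinuous in $v\in C[0,1]$. Part (b) of the next lemma is a version of the relation between oscillation counts and truncated variation; compare Łochowski [13].

**Lemma 4.2** *Let $v\in C[0,1]$.*

*(a) If $J$ contains no $\varepsilon$-reversal of $v$, then $v$ has $d_J$-distance at most $2\varepsilon$ from the affine function with the same end values on $J$.*

*(b) We have $\sum_{j\ge0}2^{-j}R(v,2^{-j})\le4\operatorname{Var}v+2$.*

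**Proof.** (a) By symmetry, suppose that $v$ never falls by $\varepsilon$ in $J$. Then $v$ is within $\varepsilon$ of its running maximum on $J$. The running maximum has distance zero from its affine interpolant, which is within $\varepsilon$ of the affine interpolant of $v$.

(b) Let $\Phi(\varepsilon)$ be the supremum of

$$\sum_{i=1}^k\big(|v(t_i)-v(t_{i-1})|-\varepsilon/2\big)$$

over all partitions of $[0,1]$. We may assume $\operatorname{Var}v<\infty$, and then $-\varepsilon/2\le\Phi(\varepsilon)\le\operatorname{Var}v$.

Take a partition whose sum exceeds $\Phi(\varepsilon)-\eta$, where $0<\eta<\varepsilon$. None of its intervals contains an $\varepsilon$-reversal. Otherwise we could insert the endpoints of a rise or fall opposite to the net increment, gaining at least $2\varepsilon$ at a cost of at most $\varepsilon$. Hence $k\ge R(v,\varepsilon)$. Using the same partition for $\varepsilon/2$ and letting $\eta\to0$, we get

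$$\Phi(\varepsilon/2)-\Phi(\varepsilon)\ge\tfrac\varepsilon4R(v,\varepsilon).$$

It remains to sum over $\varepsilon=2^{-j}$. $\square$

**Proof of Theorem 4.1.** Theorem 3.1 and Corollary 3.3 show that (c) implies (a), and (a) clearly implies (b). Assume (b), and let $A\sigma$ be a modulus of $W$. By restricting to the first coordinate axis we may take $N=1$.

*Step 1: one reversal among ten segments.* Put $\gamma=(1-\tau)/4$ and $Q=[2\gamma,3\gamma]\times[0,\gamma]$. Fix $\varepsilon_0\in(0,1]$ so small that

$$\ell:=33A\sigma(\varepsilon)\le\tfrac14\min\{\gamma,\tau\}\qquad\text{for }0<\varepsilon\le\varepsilon_0.$$

For such an $\varepsilon$ and $(t,x)\in Q$, consider the five points

$$X_i=\big(t+i\ell,\ x+i^2\ell/8\big),\qquad0\le i\le4.$$

The segment $X_iX_j$ has slope $(i+j)/8$, and the segment from the origin to $X_i$ has slope in $[0,1]$. We claim that $g$ has an $\varepsilon$-reversal along at least one of the ten segments $X_iX_j$.

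Suppose not. Every sequence of five real numbers has a monotone subsequence of length three, Erdős and Szekeres [5]. So there are $i<j<k$ such that $g(X_i),g(X_j),g(X_k)$ is monotone. Let the graph of $z\in K$ be the polygon through the origin, $X_i$, $X_j$ and $X_k$, continued horizontally. Define $w\in K$ in the same way, omitting $X_j$.

The inputs $S[z]$ and $S[w]$ agree outside $J=[t+i\ell,t+k\ell]$. By Lemma 4.2(a), (2.1) and the monotonicity of the three values, each has $d_J$-distance at most $2\varepsilon$ from the affine function joining $g(X_i)$ to $g(X_k)$. The time $t^*=t+j\ell+\tau$ lies in $[t+k\ell,1]$. Hence (2.1) and (2.2) give

$$|F_\tau(z)(t^*)-F_\tau(w)(t^*)|\le A\sigma(4\varepsilon)\le4A\sigma(\varepsilon)<\ell/8.$$

But the left side equals $(j-i)(k-j)\ell/8\ge\ell/8$. This proves the claim.

*Step 2: averaging over lines.* For $m=1,\dots,7$ and $|b|\le1$, let

$$v_{m,b}(r)=g(r,b+mr/8),\qquad0\le r\le1.$$

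By Step 1, there is a pair $i<j$ for which the closed set of points $(t,x)\in Q$ with a reversal along $X_iX_j$ has area at least $\gamma^2/10$. Put $m=i+j$ and write $X_i=(s,b+ms/8)$. The change of variables $(t,x)\mapsto(s,b)$ preserves area, and $|b|\le1$.

For fixed $b$, consider those $s$ for which $[s,s+(j-i)\ell]\subset[0,1]$ contains an $\varepsilon$-reversal of $v_{m,b}$. Choose a maximal family of these intervals with disjoint interiors. Every such $s$ is within $4\ell$ of a left endpoint in the family, so these $s$ form a set of measure at most $8\ell R(v_{m,b},\varepsilon)$. Fubini's theorem yields

$$\sum_{m=1}^7\int_{-1}^1R(v_{m,b},\varepsilon)\,db\ge\frac{\gamma^2}{80\ell}=\frac c{\sigma(\varepsilon)},\qquad0<\varepsilon\le\varepsilon_0, \tag{4.1}$$

with a constant $c>0$.

*Step 3: summation over scales.* Let $0<h\le1$. The piecewise affine interpolant $\bar v$ of $v_{m,b}$ on $\lceil1/h\rceil$ equal intervals satisfies

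$$\|v_{m,b}-\bar v\|\le C_0\omega(h),\qquad\operatorname{Var}\bar v\le C_0\omega(h)/h,$$

with $C_0$ independent of $m,b,h$. For $\varepsilon\ge4C_0\omega(h)$ we thus have $R(v_{m,b},\varepsilon)\le R(\bar v,\varepsilon/2)$. From (4.1), Lemma 4.2(b) and $\omega(h)/h\ge\omega(1)$, we obtain

$$\sum_{j:\ 4C_0\omega(h)\le2^{-j}\le\varepsilon_0}\frac{2^{-j}}{\sigma(2^{-j})}\le C\,\frac{\omega(h)}h.$$

The left side dominates the integral of $1/\sigma$ over $[8C_0\omega(h),\varepsilon_0]$, if this interval is nonempty. The rest of $[h,1]$ contributes at most

$$\frac{8C_0\omega(h)}{\sigma(h)}+\frac1{\sigma(\varepsilon_0)}\le C\,\frac{\omega(h)}h.$$

This is (1.5). $\square$

**Remark.** A Lipschitz $g$ can produce the delay, but a $g$ of class $C^1$ cannot, even with a discontinuous $W$. Indeed, take $N=1$. Either $g$ is constant on $Q$, or near some interior point of $Q$ it is strictly monotone, in one sense, along all segments with slopes in a small open subinterval of $(-1,1)$. In both cases, a small triangle gives two paths whose inputs differ by a time transformation that is the identity outside a short interval. Their later outputs then agree, while their delayed values do not.

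## 5 Realization

We return to the system (1.1) on $[0,1]$, with measurable controls and a fixed $z_0$.

**Theorem 5.1** *Let $f$ be continuous with $|f(t,z,y,u)|\le c(1+|z|+|y|)$ for $u\in U$. Let $F:C([0,1];\mathbb R^N)\to C[0,1]$ be continuous and causal, with $\|F(z)\|\le c(1+\|z\|)$. Then there are a bounded Lipschitz function $g$ of $(t,z)$ and a bounded, uniformly continuous scalar hysteresis operator $W$ such that (1.1) has the same solution triples $(u,z,y)$ under the two laws*

$$y=F(z)\qquad\text{and}\qquad y=W(S[z]).$$

**Proof.** By causality, $|F(z)(t)|\le c(1+\|z^t\|)$. Gronwall's lemma gives a constant $Y$ such that every solution of (1.1) with $|y|\le|F(z)|$ pointwise has $\|F(z)\|\le Y$. It also gives an $M$ such that $z$ is $M$-Lipschitz for every solution with $\|y\|\le Y$.

Apply Corollary 3.3 with $\sigma(r)=\sqrt r$, after rescaling, to the $M$-Lipschitz paths starting at $z_0$. Let $W$ be the resulting operator with its values truncated to $[-Y,Y]$.

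Under either law, a solution satisfies $\|y\|\le Y$. Hence $z$ is $M$-Lipschitz, and $W(S[z])$ is the truncation of $F(z)$. In both cases $|y|\le|F(z)|$, so $\|F(z)\|\le Y$ and the truncation has no effect. Thus $W(S[z])=F(z)$. $\square$

**Remark.** With time adjoined to the state, these data satisfy the continuity and growth assumptions of [17, Theorem 2.1]. Every cost functional of $(u,z,y)$ is preserved. At that level of generality, optimal control with one scalar hysteresis operator therefore contains optimal control with an arbitrary continuous causal memory term $F$ of linear growth.

The situation changes under the Lipschitz assumptions of [17, Proposition 3.5]. Theorem 4.1 then excludes a direct representation of the delay. One might still hope to build a delay from auxiliary states, feedback and several hysteresis operators. We consider, therefore,

$$x'=f(t,x,y,u),\quad x(0)=x_0\in\mathbb R^n,\qquad y_i=W_i\big(g_i(\cdot,x)\big),\quad1\le i\le k. \tag{5.1}$$

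**Theorem 5.2** *Let $n,k$ be arbitrary and $0<\tau<1$. Let $f,g_1,\dots,g_k,\Gamma$ be Lipschitz functions, and let $W_1,\dots,W_k$ be scalar hysteresis operators that are Lipschitz on $C[0,1]$. Then it is impossible that, for every measurable $u:[0,1]\to[-1,1]$, the system (5.1) has a solution with*

$$\Gamma(t,x(t),y(t))=\int_0^{(t-\tau)_+}u(r)\,dr,\qquad0\le t\le1. \tag{5.2}$$

The proof is a counting argument in the tradition of Kolmogorov and Tikhomirov [10]. It uses infinitely many scales at once, through Lemma 4.2(b).

**Proof.** Suppose that such solutions exist. By Gronwall's lemma, the states $x$ and the inputs $v_i=g_i(\cdot,x)$ are bounded and Lipschitz, uniformly in $u$.

*Step 1: the memory determines the past.* Take $N=1$ in the definition of $K$, and put $\lambda=\min\{\tau,1-\tau\}$. To $z\in K$ assign the control $u(t)=z'(t/\lambda)$ on $[0,\lambda]$, extended by zero, and a solution satisfying (5.2). Its output at time $\tau+\lambda r\in[\lambda,1]$ is $\lambda z(r)$.

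For two paths $z,\tilde z$, put

$$\Delta=|x(\lambda)-\tilde x(\lambda)|+\max_id_{[0,\lambda]}(v_i,\tilde v_i).$$

For $t\ge\lambda$, (2.1) and (2.2) give

$$|y(t)-\tilde y(t)|\le C\Big(\Delta+\max_{[\lambda,t]}|x-\tilde x|\Big).$$

The controls agree after time $\lambda$. So Gronwall's lemma bounds $|x-\tilde x|+|y-\tilde y|$ by $C\Delta$ on $[\lambda,1]$, and consequently

$$\|z-\tilde z\|\le C\Delta. \tag{5.3}$$

*Step 2: few reversals store little information.* For even $j\ge2$, let

$$A_j=\{z\in K;\ R(v_i,2^{-j})\le2^j/j\ \text{ for all }i\}.$$

By Lemma 4.2(b) and the divergence of the harmonic series, every $z\in K$ belongs to infinitely many $A_j$.

Let $z\in A_j$, $\varepsilon=2^{-j}$ and $\nu=\lfloor2^j/j\rfloor+1$. For each $i$, cut $[0,\lambda]$ from left to right, always at the first time at which the current piece contains an $\varepsilon$-reversal of $v_i$. This gives at most $\nu$ pieces, and by continuity none contains a $2\varepsilon$-reversal. Add cuts to obtain exactly $\nu$ pieces.

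The *record* of $z$ consists of the integers $\lfloor v_i/\varepsilon\rfloor$ at the successive endpoints of these pieces, for all $i$, together with the integer parts of the components of $x(\lambda)/\varepsilon$. If two paths have the same record, Lemma 4.2(a) and (2.1) give

$$d_{[0,\lambda]}(v_i,\tilde v_i)\le4\varepsilon+\varepsilon+4\varepsilon.$$

By (5.3), they then satisfy

$$\|z-\tilde z\|\le C_12^{-j}, \tag{5.4}$$

with $C_1>0$ independent of $j$.

For each $i$ the first recorded integer is fixed. The absolute values of the $\nu$ successive differences have sum at most an integer $b\le C2^j$. This leaves at most $2^\nu\binom{b+\nu}\nu\le(Cj)^\nu$ possibilities. The number of records is therefore at most

$$(C2^j)^n(Cj)^{k\nu}\le\exp\Big(C\,\frac{2^j\log j}j\Big). \tag{5.5}$$

*Step 3: a path that avoids all large scales of indices.* We construct $z\in K$ with $z\notin A_j$ for every even $j\ge j_0$. Put $m_j=j-\lceil\frac23\log_2j\rceil$. Then $m_{j+2}\ge m_j+1$ and

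$$\tfrac12\,2^jj^{-2/3}\le2^{m_j}\le2^jj^{-2/3}.$$

Choose an even $j_0$ so large that

$$\sum_{j\ge j_0}4C_1^2j^{-4/3}\le\tfrac18$$

and that $2^{2^{m_j-1}}$ exceeds the bound (5.5) for all $j\ge j_0$.

Start from the zero function and proceed through the stages $j=j_0,j_0+2,\dots$. At stage $j$, the current function is affine on each dyadic interval of length $2^{-m_j}$. Call such an interval *active* if the slope on it has absolute value at most $1/2$. On every active interval, add a symmetric tent of height $\pm C_12^{-j}$, with signs to be chosen.

These tents have slopes of absolute value at most $2C_1j^{-2/3}\le1/2$, so the function stays in $K$. The derivatives of all the tents are orthogonal in $L^2(0,1)$, so the squared $L^2$ norm of the derivative never exceeds $1/8$. By Chebyshev's inequality, at least half of the intervals are active. Stage $j$ thus offers at least $2^{2^{m_j-1}}$ choices of signs.

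Two different choices give functions that differ by $2C_12^{-j}$ at some point of the grid of mesh $2^{-m_j-1}$. By (5.4), they cannot both agree on this grid with members of $A_j$ having the same record. There are more choices than records, so we can select one that agrees on this grid with no member of $A_j$. Later stages do not change the values on this grid.

The uniform limit lies in $K$ and in no $A_j$ with $j\ge j_0$. This contradicts Step 2. $\square$

**Remark.** Theorem 5.2 fails if either the $g_i$ or the $W_i$ are allowed slightly less regularity. With the single equation $x'=u$, $x(0)=0$, and $\Gamma=y$, Theorem 4.1 realizes (5.2) by a Lipschitz $W$ and a $g$ of modulus $O(h\log(1/h))$. It also does so by a Lipschitz $g$ and a $W$ of modulus $O(r\log^{1+\eta}(1/r))$, for any $\eta>0$.

**Remark.** The restriction to scalar operators is also essential. For the graph input $G[z](t)=(t,z(t))$, the Lipschitz bound in $K$ gives

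$$|t-s|+\|z^t-w^s\|\le4\,d(G[z]^t,G[w]^s).$$

Hence, for $N=1$, Lemma 2.1(b) represents the delay by a Lipschitz hysteresis operator with two inputs. On the graphs of paths in $K$, this operator factors through one continuous scalar hysteresis operator, by Corollary 3.3. By Theorem 5.2, no Lipschitz system of the form (5.1), driven by $u=z'$, reproduces it.
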